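\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the non-Gaussian limit of the Mann-Kendall tau for upsampled time series: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mann-Kendall tests for autocorrelated data take their critical values from a Gaussian distribution. Gamot, Thibeau-Sutre and Van Dooren found that this approximation fails when an autoregressive (AR(1)) or simple moving average (SMA) process is upsampled, because the variance of the Mann-Kendall tau has a positive limit. We prove their result with one application of the Cauchy-Schwarz inequality: tau remains correlated with the difference between the last and the first observation. The argument needs no formula for the variance and treats AR(1), SMA and the associated ARMA processes together. We also show that the normalized tau converges in distribution to a bounded variable. Finally, we give short derivations of their ARMA correlation function and of all their explicit variance estimates, with the same constants, and we repair a step in the SMA case.
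\end{abstract}

\section{Introduction}

The Mann-Kendall test \cite{Man45} detects a monotonic trend by comparing the numbers of increasing and decreasing pairs in a time series. Its statistic is asymptotically Gaussian for independent and identically distributed data, and also for a fixed stationary process under suitable mixing conditions \cite{RT24}. The versions of the test used for autocorrelated data change the variance and keep the Gaussian shape \cite{HR98,YW04}, although that shape can be inaccurate for short, persistent series \cite{Ham09}.

Gamot, Thibeau-Sutre and Van Dooren \cite{GTV25} explained the discrepancy by letting the range of dependence grow in proportion to the length of the series. Their main result is that, for Gaussian AR(1) and SMA processes in this regime, the variance of tau has a positive limit. As tau is bounded, no Gaussian limit is then possible. They write the limiting variance as a triple integral of three arcsines. Two of these can be negative, so each model calls for its own cancellation argument. For AR(1), this involves an optimization in two variables and the roots of a cubic. For SMA, it involves a combinatorial arcsine identity and two inequalities left to the reader, one of which is false (see Section~\ref{sec:variance}).

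Here we bound the variance from below by a squared covariance with a single Gaussian variable. Projecting a rank statistic on a simpler variable is a classical device \cite{Haj68}. The useful choice in this problem is the increment over the whole series, since all the terms of the limiting covariance then have the same sign. Convergence in distribution, which is announced in \cite{GTV25} but established there only at the level of the variance, follows by the method of moments. Xie and Zhu \cite{XZ26} use the same kind of moment integrals for rank correlations between two independent random walks.

Section~\ref{sec:assumptions} describes the setting, and Section~\ref{sec:limit} states the non-Gaussian limit theorem. Section~\ref{sec:variance} recovers the explicit constants of \cite{GTV25}, on which the theorem no longer depends.

\section{Assumptions and examples}\label{sec:assumptions}

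For each $n\geq2$, let $(X^{(n)}_i)_{1\leq i\leq n}$ be a time series. We drop the superscript and write its Mann-Kendall tau as
\[
\tau_n=\binom n2^{-1}\sum_{1\leq i<j\leq n}\sgn(X_j-X_i)\in[-1,1].
\]

\begin{assum}[Gaussian series]\label{as:gauss}
For each $n$, the $X_i$ are jointly Gaussian and identically distributed, and almost surely there are no ties.
\end{assum}

Standardizing the $X_i$ does not change $\tau_n$, so we may take them to be $\mathcal N(0,1)$. Replacing $X$ by $-X$ then shows that $\E(\tau_n)=0$.

\begin{assum}[Monotone renormalized correlation]\label{as:rho}
There is a continuous non-increasing function $\rho:[0,1]\to[-1,1]$, with $\rho(x)<1$ for $x>0$, such that
\[
\corr(X_{i_n},X_{j_n})\to\rho(|x-y|)\qquad\text{whenever } i_n/n\to x \text{ and } j_n/n\to y.
\]
\end{assum}

By bilinearity, the limiting correlation between the increments over two rescaled time intervals $[s,t]$ and $[s',t']$ is
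\begin{equation}\label{eq:r}
r(s,t,s',t')=\frac{\rho(|t'-t|)-\rho(|t'-s|)-\rho(|s'-t|)+\rho(|s'-s|)}{2\sqrt{1-\rho(t-s)}\sqrt{1-\rho(t'-s')}}.
\end{equation}
Both families studied in \cite{GTV25} satisfy these assumptions.

\begin{exam}[AR(1)]\label{ex:AR}
Let $X_i=k_nX_{i-1}+\epsilon_i$ be stationary, where $\epsilon$ is Gaussian white noise, $0<k_n<1$ and $k_n^{n-1}\to k\in(0,1)$. The correlation at lag $d$ is $k_n^d$, so $\rho(x)=k^x$. The parameter $k$ is called $k_{\mathrm{tot}}$ in \cite{GTV25}.
\end{exam}

\begin{exam}[SMA]\label{ex:MA}
Let $X_i=\sum_{j=1}^{q_n}\epsilon_{i-j}$, where $\epsilon$ is Gaussian white noise and $q_n/n\to a>0$. The correlation at lag $d$ is $\max(1-d/q_n,0)$, so $\rho(x)=\max(1-x/a,0)$.
\end{exam}

\section{Asymptotic distribution of the Mann-Kendall tau for renormalized processes}\label{sec:limit}

We start from an inequality for series of finite length. The proofs for this section and the next are in Appendix~\ref{app}.

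\begin{lemma}[Comparison with the total increment]\label{lem:total}
Under Assumption~\ref{as:gauss},
\[
\sqrt{\Var(\tau_n)}\geq\sqrt{\frac2\pi}\,\binom n2^{-1}\sum_{1\leq i<j\leq n}\corr(X_j-X_i,\,X_n-X_1).
\]
\end{lemma}

If $i<j$, then $j$ is closer than $i$ to the end of the series and further from its start. When correlation decreases with distance, no term on the right can therefore be negative. This is the reason for the main theorem.

\begin{theo}[Non-Gaussian limit]\label{thm:main}
Under Assumptions~\ref{as:gauss} and~\ref{as:rho}, $\tau_n$ converges in distribution to a variable $\tau_\infty\in[-1,1]$, and
\begin{equation}\label{eq:main}
V:=\lim_{n\to\infty}\Var(\tau_n)=\Var(\tau_\infty)\geq\frac8\pi\left(\int_0^1\!\!\int_0^t r(s,t,0,1)\dd s\dd t\right)^2>0.
\end{equation}
Hence $\tau_n/\sqrt{\Var(\tau_n)}$ converges in distribution to $\tau_\infty/\sqrt V$. This limit is bounded and has variance one, so it is not Gaussian.
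\end{theo}

Theorem~\ref{thm:main} settles Examples~\ref{ex:AR} and~\ref{ex:MA} for all values of their parameters. It also covers the process that combines them.

\begin{defi}[ARMA process]\label{def:ARMA}
With $\epsilon$, $k_n$ and $q_n$ as in Examples~\ref{ex:AR} and~\ref{ex:MA}, the \textup{ARMA}$(1,q_n)$ process is the stationary solution of $X_i=k_nX_{i-1}+\sum_{j=0}^{q_n}\epsilon_{i-j}$.
\end{defi}

The formula in the next statement is Theorem~1 of \cite{GTV25}. We obtain it without computing the correlations in closed form at finite $n$.

\begin{theo}[Limiting correlation of the ARMA process]\label{thm:ARMA}
The process of Definition~\ref{def:ARMA} satisfies Assumptions~\ref{as:gauss} and~\ref{as:rho}, with
\[
\rho(x)=\begin{cases}
\dfrac{(a-x)\log k+k^x-k^{a+x}/2-k^{a-x}/2}{a\log k+1-k^a}&\text{if }0\leq x\leq\min(a,1),\\[3mm]
\dfrac{(1-k^a)^2k^{x-a}}{-2(a\log k+1-k^a)}&\text{if }a\leq x\leq1.
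\end{cases}
\]
\end{theo}

\section{Asymptotic variance for the AR(1) and SMA processes}\label{sec:variance}

To obtain the same constants as \cite{GTV25}, we read the variance integral of that paper as an expectation. Let $t_1<t_2<t_3<t_4$ be four independent uniform points of $[0,1]$, sorted. Call their successive gaps $u,v,w$, and put $z=u+v+w$. The gaps have density $24(1-z)$ on $\{u,v,w>0,\ z<1\}$. Thus $z$ has density $12z^2(1-z)$ and, given $z$, the gaps are uniform on a simplex, hence exchangeable.

The four points can be paired into disjoint, crossing or nested intervals. Writing $\rho_t=\rho(t)$ and $\gamma_t=1-\rho(t)$, the three correlations are
\begin{align*}
D(u,v,w)&=r(t_1,t_2,t_3,t_4)=\frac{\gamma_z+\gamma_v-\gamma_{u+v}-\gamma_{v+w}}{2\sqrt{\gamma_u\gamma_w}},\\
C(u,v,w)&=r(t_1,t_3,t_2,t_4)=\frac{\gamma_z+\gamma_v-\gamma_u-\gamma_w}{2\sqrt{\gamma_{u+v}\gamma_{v+w}}},\\
N(u,v,w)&=r(t_1,t_4,t_2,t_3)=\frac{\gamma_{u+v}+\gamma_{v+w}-\gamma_u-\gamma_w}{2\sqrt{\gamma_z\gamma_v}}.
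\end{align*}
Omitted arguments are always $(u,v,w)$.

\begin{lemma}[Variance in terms of the gaps]\label{lem:gaps}
Under Assumptions~\ref{as:gauss} and~\ref{as:rho},
\[
V=\frac{2}{3\pi}\,\E(\arcsin D+\arcsin C+\arcsin N)
\qquad\text{and}\qquad \E(\arcsin C\mid z)\geq0.
\]
\end{lemma}

The identity corresponds to \cite[Lemma~1]{GTV25}. The inequality takes the place of the positivity lemma \cite[Lemma~3]{GTV25}, and uses only that $\rho$ is monotone. The next two statements are Corollaries~1.1 and~1.2 of that paper.

\begin{coro}[AR(1) process]\label{cor:AR}
In Example~\ref{ex:AR},
\[
V\geq\frac{32}\pi\int_0^1(1-z)\int_0^z\!\!\int_0^y\arcsin g(x,y,z)\dd x\dd y\dd z>0,
\]
where
\[
g(x,y,z)=\frac{\sqrt{1-k^{y-x}}\,\Big(k^{z-y}\big(1-\sqrt{1-k^x}\sqrt{1-k^z}\big)+k^x\Big)}{4\sqrt{1-k^z}}.
\]
\end{coro}

\begin{coro}[SMA process]\label{cor:MA}
In Example~\ref{ex:MA},
\[
V=\frac{17}{72}\quad\text{if }a\geq1,\qquad\qquad V\geq\frac{17}{72}\,a^3(4-3a)\quad\text{if }0<a<1.
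\]
\end{coro}

For $a<1$, the argument in \cite{GTV25} ends with the assertion that $D(u,w,v)+N(u,v,w)\geq0$ when $z>a$. This fails at $(u,v,w)=(\delta,\delta,a-\delta)$ with $0<\delta<\min(a/4,1-a)$, where the sum equals $-\frac12+\sqrt{\delta/a}$. The corollary is nevertheless true. Our proof exchanges the two smallest gaps, wherever they lie, instead of the last two.

\section*{Discussion}

The failure of the Gaussian approximation under upsampling has a cause common to all these models: the two endpoints of the series account for a non-vanishing part of the variance of tau. The proof of Theorem~\ref{thm:main} uses this fact directly. It needs no arcsine identity, no classification of pairs of intervals, and no property of the models beyond Assumptions~\ref{as:gauss} and~\ref{as:rho}.

Arcsines are needed only for the constants of Section~\ref{sec:variance}. There, the decomposition into three terms, the use of permutations of the gaps and the closing computation for AR(1) come from \cite{GTV25}, as does the moving-sum representation used for Theorem~\ref{thm:ARMA}. The simplification is that the positivity lemma gives way to a one-line inequality, and the combinatorial arcsine identity to the angle sum of a triangle. We have not revisited the simulation-based thresholds that \cite{GTV25} proposes for finite series.

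\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\subsection{Proofs for the asymptotic distribution}

\begin{proof}[Proof - Lemma~\ref{lem:total}]
If $Y,Z$ are jointly Gaussian standard variables with correlation $c$, then $Z-cY$ is independent of $Y$, so $\E(Z\sgn Y)=c\,\E|Y|=c\sqrt{2/\pi}$. Take for $Z$ the standardized increment $X_n-X_1$. The right-hand side of the lemma is then $\E(Z\tau_n)$, which is at most $\sqrt{\Var(\tau_n)}$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof - Theorem~\ref{thm:main}]
\textbf{Convergence.} Let $T=\{(s,t):0<s<t<1\}$ and $\Delta_n(s,t)=X_{\lceil nt\rceil}-X_{\lceil ns\rceil}$. With $\sgn0=0$, we have $(1-\frac1n)\tau_n=2\int_T\sgn\Delta_n$. For every integer $p\geq1$, therefore,
\begin{equation}\label{eq:moments}
\Big(1-\frac1n\Big)^p\E(\tau_n^p)=2^p\int_{T^p}\E\Big(\prod_{l=1}^p\sgn\Delta_n(s_l,t_l)\Big)\prod_{l=1}^p\mathrm ds_l\dd t_l.
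\end{equation}
By Assumption~\ref{as:rho}, the centred Gaussian vector $(\Delta_n(s_l,t_l))_{l\leq p}$ has a convergent covariance matrix, so it converges in distribution. The coordinates of its limit have variances $2(1-\rho(t_l-s_l))>0$, so they almost surely avoid the discontinuity of $\sgn$. The integrand in \eqref{eq:moments} thus converges, and so does $\E(\tau_n^p)$ by dominated convergence. Since polynomials are dense in $C[-1,1]$, $\tau_n$ converges in distribution, with all its moments, to some $\tau_\infty\in[-1,1]$.

\textbf{Positivity.} Correlations are bounded by one, so dominated convergence also applies to the average in Lemma~\ref{lem:total}. It gives $\sqrt V\geq2\sqrt{2/\pi}\int_Tr(s,t,0,1)\dd s\dd t$, where
\[
r(s,t,0,1)=\frac{[\rho(s)-\rho(t)]+[\rho(1-t)-\rho(1-s)]}{2\sqrt{1-\rho(t-s)}\sqrt{1-\rho(1)}}.
\]
Both brackets are non-negative, and the ratio tends to $1$ as $(s,t)\to(0,1)$. The integral is therefore positive, which proves \eqref{eq:main}. The assertion about the normalized tau follows from Slutsky's lemma.
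\end{proof}

\begin{proof}[Proof - Theorem~\ref{thm:ARMA}]
Up to a constant factor, $X_i=\sum_{j=0}^{q_n}Y_{i-j}$, where $Y$ is a stationary AR(1) process with parameter $k_n$ and variance one: summing the recursion for $Y$ gives that for $X$. This is a stationary Gaussian sequence. It has no ties, because each term contains a new independent innovation.

Let $\lambda=-\log k$ and $G(x)=k^{|x|}+\lambda|x|$. The function $G$ is $C^2$, with $G''(x)=\lambda^2k^{|x|}$. If $d_n/n\to x$, convergence of Riemann sums gives
\[
\frac{\lambda^2}{n^2}\cov(X_i,X_{i+d_n})=\frac{\lambda^2}{n^2}\sum_{j,l=0}^{q_n}k_n^{|d_n+j-l|}\longrightarrow H(x):=\int_0^a\!\!\int_0^aG''(x+s-t)\dd s\dd t>0.
\]
Integrating twice,
\[
H(x)=G(x+a)-2G(x)+G(x-a)=
\begin{cases}
k^{a+x}+k^{a-x}-2k^x+2\lambda(a-x)&\text{if }0\leq x\leq a,\\
(1-k^a)^2k^{x-a}&\text{if }x\geq a,
\end{cases}
\]
and $\rho=H/H(0)$ is the stated function. It is continuous and strictly decreasing: this is clear for $x\geq a$, and for $0<x<a$ we have $H'(x)=\lambda(1-k^x)(k^{a-x}+k^a-2)<0$.
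\end{proof}

\subsection{Proofs for the explicit constants}

\begin{proof}[Proof - Lemma~\ref{lem:gaps}]
Greiner's identity \cite{Gre09} states that $\E(\sgn Y\sgn Z)=\frac2\pi\arcsin\corr(Y,Z)$ for centred, jointly Gaussian $Y,Z$ with positive variances. By \eqref{eq:moments} with $p=2$, $V$ is therefore the mean of $\frac2\pi\arcsin r$ over two intervals whose four endpoints are independent and uniform. Given the sorted endpoints, their three pairings are equally likely. This proves the identity.

For the inequality, put $\theta=\sqrt{\gamma_{u+v}/\gamma_z}\leq1$. As $\gamma_u\leq\theta^2\gamma_z\leq\theta\gamma_z$, we have $\gamma_z-\gamma_u\geq(1-\theta)\gamma_z\geq(1-\theta)(\gamma_w-\gamma_v)$. The numerator of $C$ is thus at least $\theta(\gamma_v-\gamma_w)$, that is,
\[
C\geq\frac{\gamma_v-\gamma_w}{2\sqrt{\gamma_z\gamma_{v+w}}}.
\]
The right-hand side lies in $[-\frac12,\frac12]$ and changes sign when $v$ and $w$ are exchanged. Its arcsine therefore has mean zero given $z$.
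\end{proof}

\begin{proof}[Proof - Corollary~\ref{cor:AR}]
For $\gamma_t=1-k^t$, the numerators of $D$ and $N$ factor:
\[
D(u,w,v)=-\frac{k^w\sqrt{\gamma_u\gamma_v}}2,\qquad N(u,v,w)=\frac{(k^u+k^w)\sqrt{\gamma_v}}{2\sqrt{\gamma_z}}.
\]
Their average is $g=g(u,u+v,z)>0$. Their arcsines $\alpha,\beta$ thus satisfy $0<\alpha+\beta\leq\pi$ and $g=\sin\frac{\alpha+\beta}2\cos\frac{\alpha-\beta}2\leq\sin\frac{\alpha+\beta}2$. By Lemma~\ref{lem:gaps} and exchangeability,
\[
V\geq\frac2{3\pi}\,\E(\alpha+\beta)\geq\frac4{3\pi}\,\E(\arcsin g)>0.
\]
This is the stated bound, since $(u,u+v,z)$ has density $24(1-z)$ on $\{0<x<y<z<1\}$.
\end{proof}

\begin{proof}[Proof - Corollary~\ref{cor:MA}]
Here $\gamma_t=\min(t/a,1)$. Let
\[
\varphi(z)=\frac2{3\pi}\,\E(\arcsin D+\arcsin C+\arcsin N\mid z),
\]
so that $V=\E(\varphi(z))$. The probability that $z\leq a$ is $a^3(4-3a)$ if $a<1$, and $1$ otherwise. It suffices to show that $\varphi(z)=\frac{17}{72}$ for $z\leq a$, and that $\varphi(z)\geq0$ for $z>a$.

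\medskip\noindent\textbf{If $z\leq a$.} The function $\gamma$ is linear on $[0,z]$, so
\[
D=0,\qquad C=\frac v{\sqrt{(u+v)(v+w)}},\qquad N=\sqrt{v/z}.
\]
In the triangle with vertices $(\sqrt u,0,0)$, $(0,\sqrt v,0)$ and $(0,0,\sqrt w)$, the angle at the second vertex has cosine $C$. The three angles are exchangeable and sum to $\pi$, so $\E(\arcsin C\mid z)=\frac\pi2-\frac\pi3=\frac\pi6$. Next, $\mathbb P(v/z>t\mid z)=(1-t)^2$, so
\[
\E(\arcsin N\mid z)=\int_0^{\pi/2}\mathbb P(v/z>\sin^2\theta\mid z)\dd\theta=\int_0^{\pi/2}\cos^4\theta\dd\theta=\frac{3\pi}{16}.
\]
Hence $\varphi(z)=\frac19+\frac18=\frac{17}{72}$.

\medskip\noindent\textbf{If $z>a$.} Let $N^*$ be the value of $N$ after the two smallest gaps have been exchanged. This exchange preserves the law of the gaps given $z$. By Lemma~\ref{lem:gaps}, and because $\arcsin$ is odd and increasing, it is enough to prove that $-D\leq N^*$.

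Put $m=\min(\gamma_u,\gamma_w,\rho_v)$. From $\gamma_z=1$ and $\gamma_{s+t}-\gamma_s=\min(\gamma_t,\rho_s)$, we get
\[
-2D\leq\frac m{\sqrt{\gamma_u\gamma_w}},\qquad 2N=\frac{\min(\gamma_v,\rho_u)+\min(\gamma_v,\rho_w)}{\sqrt{\gamma_v}}.
\]
We use two facts. The largest gap exceeds $a/3$, so $\sqrt\gamma\geq\frac12$ at that gap. Also, $m/\gamma_t=m+m\rho_t/\gamma_t\leq m+\rho_t$ for $t\in\{u,w\}$. Since $D$ and $N$ are symmetric in $u$ and $w$, there are only two cases.
\begin{itemize}
\item If $u$ is the largest gap, then
\[
\frac m{\sqrt{\gamma_u}}\leq\min\Big(2m,\frac m{\gamma_u}\Big)\leq m+\min(m,\rho_u)\leq\min(\gamma_w,\rho_v)+\min(\gamma_w,\rho_u).
\]
Dividing by $\sqrt{\gamma_w}$ gives $-2D\leq2N(u,w,v)=2N^*$.
\item If $v$ is the largest gap, then for $t\in\{u,w\}$ we have $m\leq\rho_v\leq\rho_t$, and so $m/\gamma_t\leq\min(1,2\rho_t)$. By the inequality of arithmetic and geometric means,
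\[
-2D\leq\frac m{2\gamma_u}+\frac m{2\gamma_w}\leq\min(\tfrac12,\rho_u)+\min(\tfrac12,\rho_w)\leq2N=2N^*,
\]
where the last inequality uses $\frac12\leq\sqrt{\gamma_v}\leq1$.\qedhere
\end{itemize}
\end{proof}

\end{document}
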